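# Revisiting the Volterra Limit of Mamba-3 Integration Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Each step of Mamba-3 blends two adjacent state-inputs through a trapezoidal parameter $\lambda$. Chang et al. (2026) proved that this parameter disappears on a dense token grid: a single-head surrogate tends to one causal Volterra equation, with an error bound uniform in $\lambda$. Their proof establishes Lipschitz regularity of the limit, compares each rule with the exponential-Euler rule, and then combines consistency with stability. We derive the same theorem, with the same bound, from one inequality. We attach position, cumulative decay and cumulative rotation to each token as frozen labels, and compare the token with the limit at every position within one mesh width of its own. The largest such distance controls both endpoints of every step, so it controls every blend of them. It therefore grows at most exponentially over depth. The argument needs no regularity estimate for the limit, no reference rule and no separate consistency step.

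## 1 Introduction

The Mamba-3 state space model (SSM) integrates its state-input with a learned rule, which places weight $\lambda$ on the right endpoint of a step and $1-\lambda$ on the left (Lahoti et al., 2026). Chang et al. (2026, Theorem 1) show that all such rules have a common continuum limit in a single-head surrogate whose token states evolve over depth. The reason is easy to state: if both endpoint values are close to the limiting integrand, so is any convex combination of them. Yet their proof passes through several intermediate estimates and two Grönwall arguments. Can the convexity observation carry the proof directly?

The obstacle is the choice of error. If token $i$ is compared with the limit only at its own position $s_i$, the error says nothing about the limit between mesh points, where the Volterra integral also samples it. Chang et al. fill this gap by proving that the limit stays Lipschitz in position. They then bound the increments between adjacent tokens, reduce a general rule to $\lambda\equiv1$, replace the discrete state transitions by their limits, and estimate a Riemann sum.

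To avoid these steps, we enlarge the error. Section 2 makes decay and rotation part of the token state, so that one fixed Lipschitz function drives both the surrogate and its limit. Section 3 compares each token with all nearby positions. The resulting error $E$ satisfies $E(t)\le e^{Lt}E(0)$, and every source of error in the theorem already appears in $E(0)$. The only outside results we use are the Picard–Lindelöf theorem and Grönwall's inequality.

## 2 The rule as an integral over labeled states

This section recalls the surrogate of Chang et al. (2026) and writes its velocity as the integral of a step function. The parameter $\lambda$ only selects a convex combination on each step.

Tokens $1,\dots,T$ sit on a mesh $0=s_0<s_1<\dots<s_T=1$, with steps $\delta_k=s_k-s_{k-1}$ and width $\delta_{\max}=\max_k\delta_k$. Step $k$ has a decay $q_k>0$, angles $\omega_k\in\mathbb R^{N/2}$ and a parameter $\lambda_k\in[0,1]$, none of which changes with depth. Put $H_i=\sum_{k\le i}q_k$ and $\Phi_i=\sum_{k\le i}\omega_k$. The matrix $\mathbf R(\phi)$ rotates the $N/2$ coordinate planes of $\mathbb R^N$ by the angles $\phi$.

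At depth $t\in[0,t_f]$, token $i$ has a state $u_i(t)$ on the Euclidean sphere $\mathcal S=\{u\in\mathbb R^d:\|u\|^2=d\}$. Given maps $B,C:[0,1]\times\mathcal S\to\mathbb R^N$ and $W:[0,1]\times\mathcal S\to\mathbb R^P$, define

$$
F_{ij}=e^{-(H_i-H_j)}\bigl[C(s_i,u_i)^\top\mathbf R(\Phi_i-\Phi_j)B(s_j,u_j)\bigr]W(s_j,u_j)\qquad(1\le j\le i),
$$

and $F_{i0}=0$. With an output projection $S_o\in\mathbb R^{d\times P}$ and the tangent projection $P_u=I-uu^\top/d$, the surrogate is

$$
\dot u_i=P_{u_i}S_o\sum_{k=1}^i\delta_k\bigl[(1-\lambda_k)F_{i,k-1}+\lambda_kF_{ik}\bigr].\tag{1}
$$

We call $z=(s,h,\phi,u)\in[0,1]\times\mathbb R\times\mathbb R^{N/2}\times\mathcal S$ a **labeled state**, and measure differences in the norm $|z|=|s|+|h|+\|\phi\|+\|u\|$. Two labeled states interact through

$$
G(z,z')=e^{-|h-h'|}\bigl[C(s,u)^\top\mathbf R(\phi-\phi')B(s',u')\bigr]\,P_uS_oW(s',u').\tag{2}
$$

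When $B$, $C$ and $W$ are bounded and Lipschitz, so is every factor in (2), and hence so is their product. We can then fix $M>0$, depending only on $B$, $C$, $W$, $S_o$ and $d$, such that

$$
\|G\|\le M,\qquad\|G(z,z')-G(w,w')\|\le M\max\{|z-w|,\,|z'-w'|\}.\tag{3}
$$

Token $i$ has the labeled state $z_i=(s_i,H_i,\Phi_i,u_i)$, of which only the last component moves. Since $H_i\ge H_j$ for $j\le i$, the vector $G_{ij}=G(z_i,z_j)$ equals $P_{u_i}S_oF_{ij}$. With $G_{i0}=0$, equation (1) becomes

$$
\dot u_i=\int_0^{s_i}g_i(\sigma)\,d\sigma,\qquad g_i(\sigma)=(1-\lambda_k)G_{i,k-1}+\lambda_kG_{ik}\quad\text{for }\sigma\in(s_{k-1},s_k].\tag{4}
$$

## 3 The continuum limit and neighboring positions

This section states the limit theorem and the inequality behind it (Theorem 1). The same inequality covers profiles and initial fields that are only continuous (Proposition 1). Both proofs are in Appendix A.

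### 3.1 One limit for all rules

**Theorem 1** (Chang et al., 2026)**.** *Consider a sequence of surrogates with $T\to\infty$ and $\delta_{\max}\to0$ that satisfies two conditions.*

(A1) *There are Lipschitz profiles $H:[0,1]\to\mathbb R$ and $\Phi:[0,1]\to\mathbb R^{N/2}$, both vanishing at $0$ and with $H$ nondecreasing, such that*

$$
\varepsilon_T=\max_i|H_i-H(s_i)|+\max_i\|\Phi_i-\Phi(s_i)\|\to0.
$$

(A2) *The maps $B$, $C$ and $W$ are bounded and Lipschitz. The initial states lie on $\mathcal S$, and $e_T(0)=\max_i\|u_i(0)-u_0(s_i)\|\to0$ for some Lipschitz $u_0:[0,1]\to\mathcal S$.*

*Write $U(s,\sigma)=e^{-[H(s)-H(\sigma)]}\mathbf R(\Phi(s)-\Phi(\sigma))$. The Volterra equation*

$$
\partial_tu(s,t)=P_{u(s,t)}S_o\int_0^s\bigl[C(s,u(s,t))^\top U(s,\sigma)B(\sigma,u(\sigma,t))\bigr]W(\sigma,u(\sigma,t))\,d\sigma\tag{5}
$$

*has exactly one solution $u:[0,1]\times[0,t_f]\to\mathcal S$ with $u(\cdot,0)=u_0$. There are constants $L$ and $K$ such that, for all $T$ and all $\lambda\in[0,1]^T$, the solution of (1) satisfies*

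$$
\max_{t\le t_f}\max_i\|u_i(t)-u(s_i,t)\|\le e^{Lt_f}\bigl\{e_T(0)+Kt_f(\delta_{\max}+\varepsilon_T)\bigr\}.\tag{6}
$$

*In particular, the surrogate converges to $u$ at the mesh points, uniformly in $\lambda$.*

The solution we construct is continuous. Uniqueness holds among all $\mathcal S$-valued solutions that are measurable in $s$ and differentiable in $t$. The proof gives

$$
L=4M,\qquad K=L\ell,\qquad\text{where }\ \ell=1+\operatorname{Lip}H+\operatorname{Lip}\Phi+\operatorname{Lip}u_0,
$$

so neither constant depends on $t_f$.

The limit has labeled states $z(s,t)=(s,H(s),\Phi(s),u(s,t))$. Because $H$ is nondecreasing, (5) reads

$$
\partial_tu(s,t)=\int_0^sG\bigl(z(s,t),z(\sigma,t)\bigr)\,d\sigma.\tag{7}
$$

We call a token $i\in\{1,\dots,T\}$ and a position $s\in[0,1]$ **neighbors** when $|s-s_i|\le\delta_{\max}$, and define

$$
E(t)=\sup\bigl\{|z_i(t)-z(s,t)|:\ i\text{ and }s\text{ are neighbors}\bigr\}.\tag{8}
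$$

For $k\ge2$, every position in step $k$ is a neighbor of both token $k-1$ and token $k$. If $i$ and $s$ are neighbors, the integrands of (4) and (7) therefore differ by at most $ME$ after the first step, whatever the rule. The first step and the gap between $s$ and $s_i$ cost at most $3M\delta_{\max}$, and $\delta_{\max}\le E$ because position is part of the label. The velocities of neighbors thus differ by at most $4ME$. Integrating this inequality gives (6).

### 3.2 With continuous profiles

The Lipschitz constants of $H$, $\Phi$ and $u_0$ serve only to bound $E(0)$. The proof therefore also applies when the limit is not Lipschitz in position.

**Proposition 1.** *In (A1) and (A2), let $H$, $\Phi$ and $u_0$ be continuous instead of Lipschitz. Let $m(r)=\sup_{|s-s'|\le r}|z(s,0)-z(s',0)|$. Then (5) still has exactly one solution with initial field $u_0$, and for every $\lambda\in[0,1]^T$ and $t\le t_f$,*

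$$
\max_i\|u_i(t)-u(s_i,t)\|\le e^{4Mt}e_T(0)+(e^{4Mt}-1)\bigl(\varepsilon_T+m(\delta_{\max})\bigr).
$$

## 4 Related work

Lahoti et al. (2026) introduced the exponential-trapezoidal rule of Mamba-3. The surrogate, the limit equation and Theorem 1 are due to Chang et al. (2026), whose Appendix B contains the only earlier proof we know. We keep their general route to existence, through an ordinary differential equation on continuous fields, and we also end with Grönwall's inequality. Table 1 lists what changes in between. Liu and Lin (2026) study a different question, namely which endpoint weights make a single recurrence accurate to second order.

*Table 1: The estimates behind the error bound in the two proofs.*

| Chang et al. (2026) | This paper |
|---|---|
| Lipschitz bound on $u(\cdot,t)$, by a first Grönwall argument | Not needed |
| Bounds on per-step decay, rotation and adjacent increments | Not needed |
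| Comparison of each rule with $\lambda\equiv1$ | Not needed |
| Error of the discrete state transitions | Covered by (3) and $E(0)$ |
| Riemann-sum error and stability of the discrete system | One velocity bound, (A.1) |
| Second Grönwall argument | The only Grönwall argument |

Our tools come from the study of interacting particles. Pairing the trajectories of two systems and closing a Grönwall estimate on their distance is the method of Dobrushin (1979), and (8) is a supremum version of such a distance. Medvedev (2014) compares a finite network with its continuum limit through step functions. Treating parameters as frozen state variables is standard, and Paul and Trélat (2022) use it systematically to obtain quantitative graph and mean-field limits. Their framework has equal particle weights and an interaction continuous in the labels, whereas (1) has rule-dependent weights and a causal cutoff. Duerinckx et al. (2026) derive a mean-field limit for causal attention. Comparing two solutions at distinct nearby points is familiar from the doubling of variables of Kruzhkov (1970). We use no theorem from these works. Our contribution is the choice of labels and neighbors that reduces Theorem 1 to one velocity bound.

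## 5 Discussion

The common limit rests on one property of the Mamba-3 rule: after the first step, it spreads the length of each step over nearby tokens with nonnegative weights. An error that ranges over all neighbors can use this property at once. It also places the mesh width, the profile error and the initial error in the single number $E(0)$.

The scope of the result is that of the original surrogate, which has one head and keeps its steps and state transitions fixed over depth. Chang et al. (2026) find that released checkpoints violate (A1) and (A2), so the theorem does not imply that $\lambda$ is unimportant in those models.

## A Proofs

We use two textbook facts. The Picard–Lindelöf theorem (see Deimling, 1977) concerns a vector field $f$ on a Banach space that is Lipschitz and bounded by $M$ on the closed ball of radius $r$ about $x_0$. It gives a unique $C^1$ solution of $\dot x=f(x)$, $x(0)=x_0$, in that ball on $[0,r/M]$. Grönwall's inequality states that a continuous function with $E(t)\le E(0)+L\int_0^tE$ on $[0,t_f]$, where $L\ge0$, satisfies $E(t)\le e^{Lt}E(0)$ there.

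### A.1 Proof of Theorem 1

*Existence.* Regard (4) and (7) as differential equations in $(\mathbb R^d)^T$ and $C([0,1],\mathbb R^d)$ with the supremum norm, evaluating their right-hand sides at the normalized states $\sqrt d\,u/\|u\|$. Normalization is Lipschitz on $\{\|u\|\ge1/2\}$. By (3), both vector fields are therefore Lipschitz and bounded by $M$ on the ball of radius $1/2$ about any $\mathcal S$-valued configuration. Picard–Lindelöf gives a solution for a time $1/(2M)$. Each velocity is orthogonal to its state, so the states remain on $\mathcal S$, and we can restart until we reach $t_f$.

*Velocities of neighbors.* Let $u$ be any solution of (5) with initial field $u_0$, and define $E$ by (8). Fix a depth $t$ and omit it from the notation. If step $k$ is a longest step, then token $k$ and position $s_{k-1}$ are neighbors whose first labels differ by $\delta_{\max}$. Hence $\delta_{\max}\le E$.

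Let $i$ and $s$ be neighbors, and put $g(\sigma)=G(z(s),z(\sigma))$ for $\sigma\in[0,1]$. For $2\le k\le i$, each $\sigma\in(s_{k-1},s_k]$ is a neighbor of tokens $k-1$ and $k$. By (3), both $G_{i,k-1}$ and $G_{ik}$ lie within $ME$ of $g(\sigma)$, and so does their convex combination $g_i(\sigma)$. Subtracting (7) from (4), and using $\|g_i\|,\|g\|\le M$ on the two end intervals, we obtain

$$
\begin{aligned}
\|\dot u_i-\partial_tu(s)\|
&=\Bigl\|\int_0^{s_1}(g_i-g)+\int_{s_1}^{s_i}(g_i-g)-\int_{s_i}^sg\,\Bigr\|\\
&\le2M\delta_{\max}+ME+M\delta_{\max}\le LE,
\end{aligned}\tag{A.1}
$$

with $L=4M$.

*Convergence.* All states move at speed at most $M$, so $E$ is continuous. The labels do not move. Integrating (A.1) and taking the supremum over neighbors thus gives $E(t)\le E(0)+L\int_0^tE$, and Grönwall's inequality yields

$$
E(t)\le e^{Lt}E(0).\tag{A.2}
$$

For neighbors $i$ and $s$, the triangle inequality through $z(s_i,0)$ bounds $|z_i(0)-z(s,0)|$ and gives

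$$
E(0)\le e_T(0)+\varepsilon_T+\ell\,\delta_{\max}.\tag{A.3}
$$

Now integrate (A.1) at $s=s_i$ and insert (A.2) and (A.3):

$$
\begin{aligned}
\|u_i(t)-u(s_i,t)\|&\le e_T(0)+(e^{Lt}-1)E(0)\\
&\le e^{Lt}e_T(0)+(e^{Lt}-1)(\varepsilon_T+\ell\,\delta_{\max}).
\end{aligned}\tag{A.4}
$$

Since $e^{Lt}-1\le Lte^{Lt}$ and $\ell\ge1$, this proves (6) with $K=L\ell$.

*Uniqueness.* Two solutions with initial field $u_0$ have the same $E(0)$, and every position has a neighboring token. By (A.2), the solutions differ everywhere by at most $2e^{Lt_f}E(0)$. This tends to zero as $T\to\infty$ by (A.3), so they coincide. $\square$

### A.2 Proof of Proposition 1

The existence step and the derivation of (A.1) and (A.2) hold unchanged for continuous $H$, $\Phi$ and $u_0$. In (A.3) and (A.4), replace $\ell\,\delta_{\max}$ by $m(\delta_{\max})$. This gives the stated bound. Uniform continuity on $[0,1]$ gives $m(\delta_{\max})\to0$, so uniqueness follows as before. $\square$
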